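# Beyond the Calibration Set: Controlling Error Types in Selective Classification with Fewer Labels than Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Distribution-free guarantees on the error rates and predictive values of a selective classifier are usually obtained by counting errors among accepted calibration examples. We ask how many labels such guarantees need when the classifier must also be learned. We consider procedures whose guarantee holds for every distribution, and which must reach coverage $\varphi$ on homogeneous halfspaces with $d$-dimensional Gaussian features. For fixed error and failure levels of at most $1/10$, small $\varphi$ and large $d$, we prove that
$$\Theta\big(\sqrt d+d/\log(1/\varphi)\big)$$
labels are necessary and sufficient. Our procedure needs no accepted calibration example. It uses randomized abstention and $(d/\varphi)^{O(1)}$ unlabeled examples, and it is not computationally efficient. At coverage $e^{-\sqrt d}$ it uses $O(\sqrt d)$ labels, whereas every procedure with polynomially many unlabeled examples needs $\Omega(d/\log d)$. Under logistic noise a polynomial saving remains, and we determine the order of its exponent. A related trade-off between labels and coverage holds, as a learning guarantee, for every distribution whose classes are separated with a margin by an average similarity score.

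## 1 Introduction

A classifier that may abstain can offer guarantees on the predictions it does make. Geifman and El-Yaniv [2017] studied such guarantees for the misclassification risk. Jemelen et al. [2026] extended them to the metrics used in medicine, including the false positive rate (FPR), the false negative rate (FNR) and the positive predictive value (PPV). Both works train a classifier on one sample and count its errors on the accepted part of another. Jemelen et al. note that the outcome depends on the sample size, and suggest that training should take abstention and the target errors into account.

In imaging, genomics and molecular screening, labels are often fewer than features, while unlabeled inputs are plentiful. A classifier trained in this regime may be reliable only on a very small region. That region then contains no calibration example, and counting certifies nothing. For a region fixed in advance this is unavoidable: labels in a region of mass $\varphi$ can be altered without affecting a sample much smaller than $1/\varphi$.

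We show that a *learned* region can escape this obstacle. Our accepted region is small, but it is random, and its average over training sets is spread over the feature space. Its errors are therefore governed by a population quantity, the exponential loss of the score that infinitely many labels would produce. This loss can be bounded with far fewer labels than are needed to learn the score.

**Related Work.** Learn then Test [Angelopoulos et al., 2025] and the certificates of Yu and Liu [2026] and Rava and Gang [2026] refine the choice of thresholds. All rely on accepted calibration examples, and Balaji [2026] studies the resulting floor at small calibration sizes. Kalan et al. [2026] give minimax rates for VC classes under class-conditional error constraints.

The closest ideas come from property testing. Under Gaussian features, about $\sqrt d$ labels suffice to test whether the labels form a halfspace [Balcan et al., 2012], using a characterization of Matulef et al. [2010] that we also use. Kong and Valiant [2018] estimate the best achievable accuracy from $o(d)$ labels with moment estimators similar to ours. These results assume properties of the feature distribution and return no classifier. Requiring validity for all distributions and success on a benchmark family follows testable learning [Rubinfeld and Vasilyan, 2023].

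Three further ideas are borrowed. Intersecting many weakly biased sets appears in Lovett [2016]. Size-biasing an unbiased estimator underlies pseudo-marginal sampling [Andrieu and Roberts, 2009]. Matching Gaussian moments by duality appears in Diakonikolas et al. [2021].

**Our Contributions.**

1. **A certificate that does not count errors.** It bounds all the conditional metrics at once, for every distribution (Proposition 1).
2. **Optimal label complexity.** On Gaussian halfspaces, at fixed error and failure levels, it uses the optimal number of labels up to constants at every small coverage (Theorem 1). The saving requires unlabeled data (Theorem 2).
3. **Noisy labels.** A polynomial saving persists for concentrated symmetric features, provided the population score is accurate at large margins (Theorem 3). For Gaussian logistic models we find the order of the saving in the exponent (Theorem 4).
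4. **Arbitrary feature distributions.** A similarity score with margin $\gamma$ yields a high-precision region from about $1/\gamma$ labels, with an explicit coverage bound (Theorem 5 and Corollary 1).

## 2 Problem setting: selective metrics, valid procedures and label complexity

Let $(X,Y)\sim\mathbb P$ on $\mathcal X\times\{-1,1\}$, where $\mathcal X$ is a standard Borel space. Throughout, $\alpha,\delta\in(0,1/10]$, and $c,C$ are positive absolute constants that may change from line to line.

**Selective metrics.** A selective classifier is a pair $(f,g)$. It predicts $f(x)\in\{-1,1\}$ with probability $g(x)\in[0,1]$ and abstains otherwise. Its *coverage* is $\mathbb E g(X)$. Let $\mathrm{FP}=\mathbb E[g(X)\mathbb 1(f(X)=1,Y=-1)]$, and define $\mathrm{TP},\mathrm{TN},\mathrm{FN}$ likewise. With $0/0=0$, set
$$\mathrm{Err}(f,g)=\max\Big\{\frac{\mathrm{FP}}{\mathrm{FP}+\mathrm{TN}},\ \frac{\mathrm{FN}}{\mathrm{FN}+\mathrm{TP}},\ \frac{\mathrm{FP}}{\mathrm{FP}+\mathrm{TP}},\ \frac{\mathrm{FN}}{\mathrm{FN}+\mathrm{TN}}\Big\}.$$
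If $\mathrm{Err}\le\alpha$, then the selective FPR and FNR are at most $\alpha$, and sensitivity, specificity and both predictive values are at least $1-\alpha$. The *selective risk* $(\mathrm{FP}+\mathrm{FN})/\mathbb Eg(X)$ is a weighted average of FPR and FNR, so it is also at most $\alpha$. This covers all eight metrics of Jemelen et al. [2026].

**Valid procedures.** A procedure receives $n$ labeled and $N$ unlabeled independent examples and returns a selective classifier. It may return $g\equiv0$.

- It is *valid* if, for **every** distribution $\mathbb P$, $\mathrm{Err}\le\alpha$ with probability (w.p.) at least $1-\delta$.
- It *reaches coverage $\varphi$* on a family $\mathcal P$ if, for every $\mathbb P\in\mathcal P$, its coverage is at least $\varphi$ w.p. at least $1-\delta$.

The *label complexity* $n^*(\mathcal P,\varphi)$ is the least $n$ for which some valid procedure, with some finite $N$, reaches coverage $\varphi$ on $\mathcal P$. It counts training and certification labels together.

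**Benchmark families.** In both families $X\sim\mathcal N(0,I_d)$.

- **Halfspaces** $\mathcal H_d$: $Y=\operatorname{sign}\langle w,X\rangle$ with $w\neq0$.
- **Logistic models** $\mathcal L_d$: $\mathbb E[Y\mid X]=\tanh\langle w,X\rangle$ with $1/2\le|w|\le2$.

## 3 Control over the selective metrics with few labels

All proofs are in Supplementary A.

**Theorem 1.** *If $d\ge(\alpha\delta)^{-C}$ and $0<\varphi\le(\alpha\delta)^C$, then*
$$c\Big(\sqrt d+\frac d{\log(1/\varphi)}\Big)\le n^*(\mathcal H_d,\varphi)\le(\alpha\delta)^{-C}\sqrt d+C\,\frac{d\log(1/(\alpha\delta))}{\log(1/\varphi)}.$$
*The upper bound is attained with $N\le(d/\varphi)^C$ unlabeled examples.*

For fixed $\alpha$ and $\delta$, nothing can be certified below order $\sqrt d$ labels. From there up to order $d$, the best coverage is $\exp(-\Theta(d/n))$. The lower bound uses only control of the selective risk, and holds even if the feature distribution is known.

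**Theorem 2.** *Suppose a valid procedure reaches coverage $\varphi\in(0,1/2]$ on $\mathcal H_d$, and let $L=\log(2+n+N)$. Then $n\ge cd/L$ or $\log(1/\varphi)\ge cd/L^4$.*

At coverage $e^{-\sqrt d}$, every valid method that uses no unlabeled data therefore needs order $d/\log d$ labels, however its classifier is trained. The improvement in Theorem 1 is nearly quadratic.

**The selective classifier.** Fix a similarity function $K:\mathcal X^2\to[-1,1]$, a block size $m\ge2$ and a level $M\ge1$. From a labeled block $S=(x_i,y_i)_{i\le m}$, define
$$W^{\pm}(x)=\prod_{i=1}^m\big(1\pm y_iK(x_i,x)\big),\qquad f(x)=\operatorname*{argmax}_{y=\pm1}W^y(x),\qquad g(x)=\min\Big\{1,\frac{W^{f(x)}(x)}M\Big\}.\tag{1}$$
For $K(x,x')=\tanh(\lambda\langle x,x'\rangle)$, $f$ is the linear classifier $\operatorname{sign}\langle\sum_iy_ix_i,x\rangle$. The selection rule thresholds the confidence $\log W^{f(x)}(x)$, plus standard exponential noise, at $\log M$.

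Define the *population score* $s(x)=m\,\mathbb E[YK(X,x)]$ and the loss $\ell(u)=\min\{M,e^{-u}\}$. By independence, $\mathbb E_SW^\pm(x)=(1\pm s(x)/m)^m\le e^{\pm s(x)}$. Jensen's inequality gives
$$\mathbb E_S\big[M(\mathrm{FP}+\mathrm{FN})\big]\le\mathbb E\,\ell(Ys(X)).\tag{2}$$
The right side does not involve the training noise. It remains to bound it without learning $s$.

**The certificate.** We split $\ell$ into a polynomial $p(u)=\sum_{l=0}^jp_lu^l$, of degree $j\ge1$, and a remainder. Labels estimate the polynomial part. The remainder and the variance of the estimate are bounded over all possible labelings.

For $\eta:\mathcal X\to[-1,1]$, let $s_\eta(x)=m\,\mathbb E[\eta(X)K(X,x)]$, so that $s=s_\eta$ for $\eta=\mathbb E[Y\mid X]$. Let $G(x,x')=m\,\mathbb E[K(X,x)K(X,x')]$. With $X'$ an independent copy of $X$, and writing $s_\eta=s_\eta(X)$ and $s'_\eta=s_\eta(X')$, set
$$\Psi=\sup_\eta\mathbb E\max_{y=\pm1}\big[\ell(ys_\eta)-p(ys_\eta)\big],$$
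$$V=\sup_\eta\ j\sum_{l=1}^jp_l^2\,\mathbb E\Big[\frac{(s_\eta^2+G(X,X))^l}m+\Big|\big((1-\tfrac1m)s_\eta s_\eta'+G(X,X')\big)^l-(s_\eta s_\eta')^l\Big|\Big],$$
$$Q=M\min_{y=\pm1}\mathbb E\big[g(X)\mathbb 1(f(X)=y)\big].$$
Given $(f,g)$, these three quantities depend only on the law of $X$.

**Algorithm 1.**

1. Split $(j+2)m$ labeled examples into blocks $S,S_0,\dots,S_j$ of size $m$. Build $(f,g)$ from $S$ by (1).
2. Compute
$$U=\frac1m\sum_{(x,y)\in S_0}\ \sum_{l=0}^jp_l\prod_{a=1}^l\Big(y\sum_{(x',y')\in S_a}y'K(x',x)\Big).$$
3. From unlabeled data (Lemma A1), compute $\hat\Psi$, $\hat V\ge0$ and $\hat Q$ such that, w.p. at least $1-\delta/3$,
$$\Psi\le\hat\Psi\le\Psi+1,\qquad V\le\hat V\le V+\delta,\qquad Q-1\le\hat Q\le Q.$$
4. Set $B=3\big(U+\hat\Psi+\sqrt{3\hat V/\delta}\big)/(\delta\hat Q)$, or $B=\infty$ if $\hat Q\le0$. Return $(f,g)$ if $B\le\alpha$, and $g\equiv0$ otherwise.

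**Proposition 1.** *Let $\|p\|=1+\sum_l|p_l|$. For every $\mathbb P$, step 3 can be carried out with $(m^jM\|p\|/\delta)^C$ unlabeled examples, and $\mathrm{Err}(f,g)\le B$ w.p. at least $1-\delta$. In particular, Algorithm 1 is valid.*

**Noisy labels.** A polynomial of degree one suffices for halfspaces. Higher degrees handle general labels. The following hypothesis is used only to show that the algorithm returns a classifier.

**Hypothesis 1** (Concentrated symmetric features). *$X\in\mathbb R^d$ has the same law as $-X$. For smooth $u$, $\operatorname{Var}u(X)\le\mathbb E|\nabla u(X)|^2$. For $L$-Lipschitz $u$, $\mathbb Ee^{u(X)-\mathbb Eu(X)}\le e^{L^2/2}$.*

It holds for $\mathcal N(0,\Sigma)$ with $\Sigma\preceq I$, and for symmetric densities $e^{-H}$ with $\nabla^2H\succeq I$ [Ledoux, 2001]. For $z\ge1$, write
$$v=\mathbb E[YX],\qquad\Gamma=\mathbb Ee^{z\langle v,X\rangle},\qquad\mathcal E=\mathbb Ee^{-zY\langle v,X\rangle}.$$
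The ratio $\mathcal E/\Gamma$ measures the error of the population classifier $\operatorname{sign}\langle v,x\rangle$ when inputs are weighted exponentially by their margin.

**Theorem 3.** *Let $z\ge1$, $j=\lceil4z^2\rceil$ and $e^{Cz^2}\delta^{-1}d^{j/(j+1)}\le m\le d$. There is a valid procedure, using $(j+2)m$ labels and $(d^je^{z^2d/m}/\delta)^C$ unlabeled examples, that reaches coverage $e^{-6z^2d/m}$ on all distributions satisfying Hypothesis 1 and $(1+\mathcal E)/\Gamma\le\alpha\delta/50$.*

Under noise, the exponent of $d$ must approach one as the target becomes stricter.

**Theorem 4.** *For $\alpha\le c$, and $d$ large enough in terms of $\alpha$ and $\delta$,*
$$d^{\,1-C/\log^2(1/\alpha)}\le\min_{\varphi>0}n^*(\mathcal L_d,\varphi)\le d^{\,1-c/\log^2(1/(\alpha\delta))}.$$

For $\alpha\le\delta$, the saving in the exponent is thus of order $1/\log^2(1/\alpha)$.

## 4 Trading labels for coverage under arbitrary feature distributions

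For general features, the region selected by (1) may carry almost no mass. We avoid this by building the region around one labeled example. Let $\mathbb P_\pm$ be the law of $X$ given $Y=\pm1$, and let $|K|\le1/2$.

**Algorithm 2.**

1. Draw an *anchor* $X_0\sim\mathbb P_+$.
2. Read fresh labeled examples, keeping $(x,y)$ w.p. $(1+yK(x,X_0))/2$, until $m$ are kept. This takes at most $4m$ labels on average.
3. Build $W^+$ from the kept examples. Predict $+1$ on $R=\{x:W^+(x)\ge W^+(X_0)\}$ and abstain elsewhere.

**Theorem 5.** *Let $\mathbb P$ be any distribution containing both classes. Let $\omega(x)=(1+s(x)/m)^m$, $\sigma^2\ge\sup_x\mathbb EK(X,x)^2$ and $\varphi=\delta^2e^{-4m\sigma^2}$. For each $a>0$, w.p. at least $1-2\delta-\mathbb P_+(\omega<a)$,*
$$\mathbb P_+(R)\ge\varphi\qquad\text{and}\qquad\frac{\mathbb P_-(R)}{\mathbb P_+(R)}\le\frac{1+\log(1/\varphi)}\delta\cdot\frac{\mathbb E_-\,\omega(X)}a.$$

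Up to the logarithm, the precision depends only on the population score, and the training variance affects only the coverage.

**Corollary 1.** *Let $K_0:\mathcal X^2\to[-1,1]$ and $h_0(x)=\mathbb E[YK_0(X,x)]$. Suppose $Yh_0(X)\ge\gamma>0$ almost surely. Let $z=\log(2/(\alpha\delta\gamma))$, $m\ge2z/\gamma$ and $K=zK_0/(m\gamma)$. Then, w.p. at least $1-2\delta$,*
$$\mathbb P_-(R)\le\alpha\,\mathbb P_+(R)\qquad\text{and}\qquad\mathbb P_+(R)\ge\delta^2\exp\Big(-\frac{4z^2}{\gamma^2m}\Big).$$

At prevalence $\pi$ this gives $\mathrm{PPV}\ge1-\alpha(1-\pi)/\pi$. The negative class is symmetric. For balanced classes, the assumption is the strong goodness condition of Balcan and Blum [2006] with no exceptional set. Their guarantee at full coverage uses order $1/\gamma^2$ labels. Corollary 1 needs no unlabeled data, but it is not a certificate, since it does not check its margin assumption.

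## 5 Concluding remarks

Distribution-free control of conditional error rates does not require accepted calibration examples, or as many labels as dimensions. On Gaussian halfspaces, the number of labels trades against the logarithm of the inverse coverage, down to order $\sqrt d$ labels.

Large savings come with very small coverage and a superpolynomial unlabeled sample, and Theorems 1 and 2 show that both are unavoidable. The natural use is thus the selection of a few reliable cases from a very large pool. Our constants are not optimized, and step 3 of Algorithm 1 searches over all labelings of a pool. We leave open whether that search can be made efficient.

## A Theoretical results with proofs

We write $\|\cdot\|_r$ for $L^r$ norms. We use Hoeffding's inequality, symmetrization, contraction, and the bound $\Pr(\chi^2_k\le k-t)\le e^{-t^2/(4k)}$ [Boucheron et al., 2013].

### A.1 Validity

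**Lemma A1.** *Let $F:[-1,1]^4\to\mathbb R$ be $L$-Lipschitz for the $\ell_1$ norm. Let $h_\eta=s_\eta/m$, $H=G/m$ and*
$$\Theta=\sup_\eta\mathbb EF\big(h_\eta(X),h_\eta(X'),H(X,X),H(X,X')\big).$$
*For each integer $a\ge1$, there is an estimator based on $a+2a^2$ unlabeled examples with $\mathbb E|\hat\Theta-\Theta|\le CL/\sqrt a$ for every $\mathbb P$.*

*Proof.* From a first pool $\xi_1,\dots,\xi_a$, let $k_i=K(\xi_i,\cdot)$ and $\hat H(x,x')=\frac1a\sum_ik_i(x)k_i(x')$. For $b\in\{-1,1\}^a$, let $\hat h_b=\frac1a\sum_ib_ik_i$. Let $\hat\Theta$ be the maximum over $b$ of the average of $F$, evaluated with $\hat h_b$ and $\hat H$, over $a^2$ fresh pairs.

The range of $F$ has length at most $8L$. By Hoeffding's maximal inequality over the $2^a$ vectors $b$, replacing the averages by expectations costs at most $CL/\sqrt a$ in mean. Replacing $\hat H$ by $H$ costs at most $2L/\sqrt a$. The remaining functional is $2L$-Lipschitz in $h\in L^2(\mathbb P_X)$. It therefore suffices to compare the sets $\{\hat h_b\}$ and $\mathcal Z=\{h_\eta\}$ in that space.

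The set $\mathcal Z$ is convex, with support function $u\mapsto\mathbb E|\langle u,k_1\rangle|$. Hence
$$\max_b\operatorname{dist}(\hat h_b,\mathcal Z)\le\sup_{\|u\|_2\le1}\Big(\frac1a\sum_i|\langle u,k_i\rangle|-\mathbb E|\langle u,k_1\rangle|\Big).$$
Since $\|k_i\|_2\le1$, symmetrization and contraction bound the mean of the right side by $C/\sqrt a$.

Conversely, fix $\eta$ and draw independent signs with $\mathbb E[b_i\mid\xi_i]=\eta(\xi_i)$. Then $\mathbb E\|\hat h_b-h_\eta\|_2^2\le1/a$, so $\mathbb E\min_b\|\hat h_b-h_\eta\|_2\le1/\sqrt a$. Apply this to functions $\eta$ approaching the supremum. □

*Proof of Proposition 1.* Both $\Psi$ and $V$ have the form in Lemma A1, with $L\le(m^jM\|p\|)^C$. By Markov's inequality, the stated number of examples estimates them to within $1/2$ and $\delta/2$, each with failure probability $\delta/9$. Given $S$, Hoeffding's inequality does the same for $Q$, to within $1/2$. Shifting the estimates gives step 3.

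Write $U=\sum_lp_lU_l$, with $U_0=1$. For $1\le a\le j$, the sum $\hat s_a(x)=\sum_{S_a}y'K(x',x)$ satisfies
$$\mathbb E\hat s_a(x)=s(x),\qquad\mathbb E\hat s_a(x)\hat s_a(x')=(1-\tfrac1m)s(x)s(x')+G(x,x').$$
The blocks are independent, so $\mathbb EU=\mathbb Ep(Ys(X))$.

Each $U_l$ is an average of $m$ terms. With $s=s(X)$ and $s'=s(X')$, each term has second moment at most $\mathbb E(s^2+G(X,X))^l$. Two distinct terms have covariance
$$\mathbb E\Big[(YY')^l\Big(\big((1-\tfrac1m)ss'+G(X,X')\big)^l-(ss')^l\Big)\Big].$$
Thus $\operatorname{Var}U\le j\sum_{l\ge1}p_l^2\operatorname{Var}U_l\le V$. By Chebyshev's inequality, w.p. at least $1-\delta/3$,
$$\mathbb E\ell(Ys(X))\le\mathbb Ep(Ys(X))+\Psi\le U+\sqrt{3V/\delta}+\Psi.$$
By (2) and Markov's inequality, $M(\mathrm{FP}+\mathrm{FN})\le(3/\delta)\mathbb E\ell(Ys(X))$ w.p. at least $1-\delta/3$. On these two events and the event of step 3, either $B=\infty$ or $M(\mathrm{FP}+\mathrm{FN})/Q\le B$.

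Finally, $\mathrm{TP}+\mathrm{FP}$ and $\mathrm{TN}+\mathrm{FN}$ are both at least $Q/M$. This bounds the last two ratios in $\mathrm{Err}$ by $B$. For the first,
$$\frac{\mathrm{FP}}{\mathrm{FP}+\mathrm{TN}}\le\frac{\mathrm{FP}+\mathrm{FN}}{\mathrm{FP}+\mathrm{TN}+\mathrm{FN}}\le\frac{M(\mathrm{FP}+\mathrm{FN})}Q,$$
and the second is symmetric. □

### A.2 Upper bounds

In this subsection Hypothesis 1 holds, $z\ge1$, $m\le d$, and
$$K(x,x')=\tanh(z\langle x,x'\rangle/m),\qquad M=24\delta^{-1}e^{6z^2d/m},\qquad\varepsilon=\sqrt d/m.$$
Hypothesis 1 gives $\mathbb E\langle u,X\rangle^2\le|u|^2$. Hence $|\mathbb E[a(X)X]|\le\|a\|_2$ for every function $a$. For an independent $\zeta\sim\mathcal N(0,I_d)$ and $0\le t\le1/4$, it also gives
$$\mathbb Ee^{t|X|^2}=\mathbb Ee^{\sqrt{2t}\langle\zeta,X\rangle}\le\mathbb Ee^{t|\zeta|^2}\le e^{2td}.\tag{3}$$

**Lemma A2.** *Let $v_\eta=\mathbb E[\eta(X)X]$ and $D=G(X,X')-s_\eta s'_\eta/m$. For all $\eta$, $t\in\mathbb R$ and $r\ge1$:*

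1. *$\mathbb Ee^{ts_\eta}\le e^{t^2z^2/2}$ and $\|s_\eta\|_r\le Cz\sqrt r$.*
2. *$\|s_\eta-z\langle v_\eta,X\rangle\|_2\le z^2\varepsilon$.*
3. *$G(x,x)\le z^2|x|^2/m$ and $\|G(X,X)\|_r\le Crz^2d/m$.*
4. *$\mathbb E\exp\big(|G(X,X')|/(2z^2\varepsilon)\big)\le3$ and $\|D\|_r\le Crz^2\varepsilon$.*

*Proof.* The function $s_\eta$ is odd, so it has mean zero. Its gradient is $z\,\mathbb E[\eta(X)(1-K(X,x)^2)X]$, of norm at most $z$. This proves item 1.

We have $\|K(X,x)\|_2\le z|x|/m$. Since $K^2\le|K|$, it follows that $|\nabla s_\eta(x)-zv_\eta|\le z^2|x|/m$. The variance inequality in Hypothesis 1 and $\mathbb E|X|^2\le d$ give item 2. The same bound on $K$, and (3) at $t=1/(4d)$, give item 3.

The map $x'\mapsto G(x,x')$ is odd. Its gradient $z\,\mathbb E[K(X,x)(1-K(X,x')^2)X]$ has norm at most $z^2|x|/m$. Therefore
$$\mathbb E\exp\big(\pm G(X,X')/(2z^2\varepsilon)\big)\le\mathbb Ee^{|X|^2/(8d)}\le e^{1/4}.$$
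Item 4 follows, using item 1 and $1/m\le\varepsilon$. □

Since $|v|\le1$, the variable $z\langle v,X\rangle$ also satisfies item 1. Items 1 and 2, the inequality $|e^a-e^b|\le|a-b|(e^a+e^b)$ and Cauchy–Schwarz now give
$$|\mathbb Ee^{\pm s(X)}-\Gamma|\le e^{Cz^2}\varepsilon,\qquad|\mathbb Ee^{-Ys(X)}-\mathcal E|\le e^{Cz^2}\varepsilon.\tag{4}$$

**Lemma A3.** *Let $p$ be either $p(u)=-e^{2z^2}u$, with $j=1$, or the Taylor polynomial of $e^{-u}$ of degree $j=\lceil4z^2\rceil$. Suppose $\Gamma\ge50/(\alpha\delta)$ and $m\ge e^{C_1z^2}\delta^{-1}d^{j/(j+1)}$, where $C_1$ is a large absolute constant. Then, w.p. at least $1-\delta$, the classifier (1) has coverage at least $e^{-6z^2d/m}$ and*
$$B\le\frac{3\big(\mathbb Ep(Ys(X))+\Psi+4\big)}{\delta(\Gamma-5)}.$$

*Proof.* Both $\varepsilon$ and $d^j/m^{j+1}$ are at most $\delta e^{-C_1z^2}$.

*The denominator.* Let $Z=\mathbb E_XW^+(X)$, a function of $S$. For $|u|\le m$ we have $(1+u/m)^m\ge e^u(1-u^2/m)$. With (4), this gives $\mathbb E_SZ\ge\Gamma-e^{Cz^2}\varepsilon\ge\Gamma-1$. Writing $G=G(X,X')$,
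$$\operatorname{Var}Z=\mathbb E\Big[\Big(1+\frac{s+s'+G}m\Big)^m-\Big(1+\frac{s+s'+ss'/m}m\Big)^m\Big].$$
Both bases are nonnegative, and $|ss'|/m\le|s|$. The mean value theorem, Hölder's inequality and Lemma A2 yield
$$\operatorname{Var}Z\le\mathbb E\big[|D|e^{2|s|+|s'|+|G|}\big]\le e^{Cz^2}\varepsilon\le\delta/24.$$
Next, by Lemma A2, Cauchy–Schwarz and (3),
$$\mathbb E_S\mathbb E_XW^+(X)^2\le\mathbb Ee^{2s+z^2|X|^2/m}\le e^{4z^2+2z^2d/m}\le\delta M/24.$$
So, w.p. at least $1-\delta/12$, both $Z\ge\Gamma-2$ and $\mathbb E_XW^+(X)^2\le M$ hold. Since $\min\{M,w\}\ge w-w^2/M$, we then have $\mathbb E_X\min\{M,W^+\}\ge\Gamma-3$.

Because $W^+W^-\le1$, we have $W^+\le1$ wherever $f=-1$. Hence $M\,\mathbb E[g\mathbb 1(f=1)]\ge\Gamma-4$. The same argument applies to $W^-$, so $Q\ge\Gamma-4$ w.p. at least $1-\delta/6$. The coverage is then at least $Q/M\ge e^{-6z^2d/m}$.

*The numerator.* Use $|(a+D)^l-a^l|\le l|D|(|a|+|D|)^{l-1}$, Hölder's inequality and Lemma A2 to get
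$$V\le j^2\Big(\frac{d^j}{m^{j+1}}+\varepsilon\Big)\sum_{l=1}^jp_l^2(Clz^2)^l.$$
The sum is at most $e^{Cz^2}$ for both polynomials; for the second, use $l^l\le e^l\,l!$. Thus $V\le\delta/6$, and $U\le\mathbb Ep(Ys(X))+1$ w.p. at least $1-\delta/6$. On the event of step 3 we also have $\hat\Psi\le\Psi+1$, $\sqrt{3\hat V/\delta}\le2$ and $\hat Q\ge Q-1$. The failure probabilities sum to less than $\delta$. □

*Proof of Theorem 3.* Run Algorithm 1 with the Taylor polynomial. It satisfies $|e^{-u}-p(u)|\le2^{-j}e^{2|u|}$. For every $\eta$,
$$2^{-j}\,\mathbb Ee^{2|s_\eta|}\le2^{1-j}e^{2z^2}\le1.$$
Hence $\Psi\le1$ and, by (4), $\mathbb Ep(Ys(X))\le\mathcal E+2$. The hypothesis implies $\Gamma\ge50/(\alpha\delta)$. Lemma A3 gives $B\le42(1+\mathcal E)/(\delta\Gamma)\le\alpha$, together with the coverage. Proposition 1 gives validity and the unlabeled sample size. □

*Proof of the upper bound in Theorem 1.* For Gaussian features, $|v_\eta|\le\sqrt{2/\pi}$ for every $\eta$, with equality for homogeneous halfspaces. Take $z^2=\pi\log(50/(\alpha\delta))$, so that $\Gamma=e^{z^2/\pi}=50/(\alpha\delta)$ on $\mathcal H_d$. Let $A=e^{2z^2}$ and $p(u)=-Au$. For all real $u$,
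$$e^{-u}+Au\le1+A|u|+e^{2|u|}/A.$$
This is clear for $u\ge0$. For $u<0$, either $e^{|u|}\le A$ and then $e^{|u|}\le1+A|u|$, or else $e^{|u|}\le e^{2|u|}/A$.

By Lemma A2,
$$\Psi\le3+A\sup_\eta\mathbb E|s_\eta|\le3+A(2z/\pi+z^2\varepsilon),\qquad\mathbb E[Ys(X)]\ge2z/\pi-z^2\varepsilon.$$
Choose
$$m=\Big\lceil\max\Big\{e^{C_1z^2}\delta^{-1}\sqrt d,\ \frac{6z^2d}{\log(1/\varphi)}\Big\}\Big\rceil.$$
The assumptions on $d$ and $\varphi$ give $m\le d$. We obtain $\mathbb Ep(Ys(X))+\Psi\le3+2Az^2\varepsilon\le4$. Lemma A3 gives coverage at least $\varphi$ and $B\le24/(\delta(\Gamma-5))\le\alpha$.

The algorithm uses $3m$ labels. Since $M\le24/(\delta\varphi)$, and $\|p\|$ and $24/\delta$ are at most $1/\varphi$, Proposition 1 gives $N\le(d/\varphi)^C$. □

### A.3 Lower bounds

Let $\mu=\mathcal N(0,I_d)$. Draw $w\sim\mathcal N(0,I_d/d)$, and let $\mathbb P_w\in\mathcal H_d$ be the corresponding distribution. Let $\mathcal G$ be generated by all observed features, the internal randomness of the procedure, and the values $\langle w,x_i\rangle$ at the $n$ labeled points.

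Subscripts $\parallel$ and $\perp$ denote projections on the span of the labeled points and on its orthogonal complement. The output $(f,g)$ and $w_\parallel$ are $\mathcal G$-measurable. Given $\mathcal G$, the vector $w_\perp$ keeps its Gaussian law, so
$$\langle w,x\rangle\mid\mathcal G\ \sim\ \mathcal N\big(\langle w_\parallel,x\rangle,\ |x_\perp|^2/d\big).\tag{5}$$
When the coverage $\mu(g)=\int g\,d\mu$ is positive, let $\nu=g\mu/\mu(g)$ be the law of accepted inputs. With $\tau=1/20$, define
$$\mathcal C=\{x:|\langle w_\parallel,x\rangle|>\tau\}\cup\{x:|x_\perp|^2<d/4\}.$$

**Lemma A4.** *If a valid procedure reaches coverage $\varphi>0$ on $\mathcal H_d$, then w.p. at least $0.4$ both $\mu(g)\ge\varphi$ and $\nu(\mathcal C)\ge0.1$.*

*Proof.* By (5), at $x\notin\mathcal C$ each label has conditional probability at least $\Pr(\mathcal N(0,1)>0.1)>0.46$. If $\mu(g)>0$ and $\nu(\mathcal C)<0.1$, the selective risk therefore has conditional mean above $0.4$. By validity, its overall mean is at most $\alpha+\delta\le0.2$. This event thus has probability at most $0.5$, while $\mu(g)\ge\varphi$ has probability at least $0.9$. □

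*Proof of the lower bound in Theorem 1.* First let $\mathbb P_0$ have features $\mu$ and independent fair labels. Under $\mathbb P_0$, positive coverage forces selective risk $1/2$, so it has probability at most $\delta$. Under the mixture over $w$, it has probability at least $1-\delta$. The two laws of the data are thus at total variation distance at least $0.8$.

The unlabeled examples have the same law in both cases. Let $\rho$ be the cosine of the angle between two independent draws of $w$. The $\chi^2$ divergence between the two laws satisfies
$$1+\chi^2=\mathbb E\big(1+\tfrac2\pi\arcsin\rho\big)^n\le\mathbb E\cosh(n\rho)\le e^{n^2/(2d)}.$$
Here we used the symmetry of $\rho$, the bound $|\frac2\pi\arcsin\rho|\le|\rho|$, and $\mathbb E\rho^{2k}\le(2k-1)!!/d^k$. Total variation is at most $\frac12\sqrt{\chi^2}$, so $n\ge\sqrt d$.

For the second term we may assume $n\le d/2$. By Markov's inequality, $|w_\parallel|^2\le10n/d$ w.p. at least $0.9$. This event meets the event of Lemma A4. On their intersection,
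$$\varphi\le10\mu(\mathcal C)\le20e^{-\tau^2d/(20n)}+10e^{-d/64}\le30e^{-cd/n}.$$
Hence $n\ge cd/\log(1/\varphi)$. □

*Proof of Theorem 2.* We hide a rare component with random labels, far out along $\pm w$. The preceding proof shows that $n\ge1$. Set
$$\epsilon=\frac1{100(n+N)},\qquad\Lambda=\frac2\tau\log\frac{100}\epsilon,\qquad\beta=\frac\tau{2\Lambda},\qquad r=\frac d{100\Lambda^4}.$$
Note that $\Lambda$ is of order $L$. Suppose both conclusions fail for a small enough $c$. Since $\varphi\le1/2$, the ratio $d/L^4$ is then large, and
$$n\le\frac{\beta d}2,\quad e^{-\beta^2d/16}\le\frac\varphi{50},\quad\Pr(|w|^2>1+\beta)\le0.01,\quad r\ge200\log\frac{25}\varphi.$$

Let $\mu_w=\frac12\mathcal N(\Lambda w,I)+\frac12\mathcal N(-\Lambda w,I)$. Its density with respect to $\mu$ is $\cosh(\Lambda\langle w,x\rangle)e^{-\Lambda^2|w|^2/2}$. Let $\tilde{\mathbb P}_w$ draw from $\mathbb P_w$ w.p. $1-\epsilon$, and otherwise draw $X\sim\mu_w$ with a fair label.

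Run the procedure on $\mathbb P_w$, and work on the event of Lemma A4. There $\nu\le\mu/\varphi$, so the $\chi^2$ tail bound gives $\nu(|x_\perp|^2<(1-\beta)d)\le0.02$. Hence, for some $\mathcal G$-measurable sign $b$, the set
$$\mathcal A=\{x:b\langle w_\parallel,x\rangle>\tau,\ |x_\perp|^2\ge(1-\beta)d\}$$
has $\nu(\mathcal A)\ge1/25$. Let $\nu'=\nu(\cdot\mid\mathcal A)$, so that $\nu'\le25\mu/\varphi$, and let
$$Z=\int\exp\Big(b\Lambda\langle w_\perp,x\rangle-\frac{\Lambda^2|x_\perp|^2}{2d}\Big)\,d\nu'(x).$$
Then $\mathbb E[Z\mid\mathcal G]=1$. For $|t|\le1/2$ we have $\iint e^{t\langle x_\perp,x'_\perp\rangle}d\mu\,d\mu\le(1-t^2)^{-d/2}\le e^{t^2d}$. Jensen's inequality with exponent $r$ gives
$$\mathbb E[Z^2\mid\mathcal G]=\iint e^{\Lambda^2\langle x_\perp,x'_\perp\rangle/d}\,d\nu'\,d\nu'\le\Big((25/\varphi)^2e^{r^2\Lambda^4/d}\Big)^{1/r}\le e^{0.02}.$$
By Chebyshev's inequality, $\Pr(Z<1/2\mid\mathcal G)\le0.09$.

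So, w.p. at least $0.3$, the event of Lemma A4 holds together with $Z\ge1/2$ and $|w|^2\le1+\beta$. In that case
$$\frac{\mu_w(g)}{\mu(g)}\ge\frac Z{50}\exp\Big(\Lambda\tau+\frac{\Lambda^2(1-\beta)}2-\frac{\Lambda^2(1+\beta)}2\Big)=\frac Z{50}e^{\Lambda\tau/2}\ge\frac1\epsilon.$$
At least half of the mass accepted under $\tilde{\mathbb P}_w$ then has a fair label. The selective risk under $\tilde{\mathbb P}_w$ is therefore at least $1/4$.

Samples from $\mathbb P_w$ and $\tilde{\mathbb P}_w$ are within total variation $(n+N)\epsilon=0.01$. For some $w$, the procedure thus fails under $\tilde{\mathbb P}_w$ w.p. at least $0.29>\delta$, contradicting validity. □

### A.4 Logistic models

*Proof of Theorem 4.* Let $Z\sim\mathcal N(0,1)$.

*Upper bound.* On $\mathcal L_d$, $v$ is a positive multiple of $w$, and $|v|\ge\mathbb E[Z\tanh(Z/2)]>0$. Put $a=z|v|$, so that $\Gamma=e^{a^2/2}$. By symmetry and $\mathbb P(Y=-1\mid X)\le e^{-2\langle w,X\rangle}$,
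$$\mathcal E\le2\,\mathbb Ee^{(a-2|w|)Z}\le2\Gamma e^{8-a}.$$
Theorem 3 therefore applies with $z=C\log(1/(\alpha\delta))$. For large $d$, factors depending only on $\alpha$ and $\delta$ are absorbed in the exponent.

*Lower bound.* We build a noisier link function with the same first Gaussian moments. Let $T=\operatorname{artanh}(1-3\alpha)$ and $j=\lfloor T^2/20\rfloor$. For small $\alpha$ we have $T\ge\frac13\log(1/\alpha)$, $j\ge2$ and $\tanh(T/2)\le1-6\alpha$.

For a polynomial $q$ of degree at most $j$, Gaussian hypercontractivity states that $\|q(Z)\|_4\le3^{j/2}\|q(Z)\|_2$ [O'Donnell, 2014]. By Hölder's inequality, $\|q\|_2\le3^j\|q\|_1$. Hence, for small $\alpha$,
$$\mathbb E\big[|q|\mathbb 1(|Z|>T/2)\big]\le3^j\sqrt2\,e^{-T^2/16}\|q\|_1\le\tfrac12\|q\|_1.$$
Let $\psi_0$ be $\tanh$ clipped to $[-1+3\alpha,1-3\alpha]$. The difference $\tanh-\psi_0$ vanishes on $[-T,T]$ and is at most $3\alpha$ in absolute value. Therefore
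$$\big|\mathbb E[(\tanh-\psi_0)(Z)\,q(Z)]\big|\le3\alpha\,\mathbb E\big[|q|\mathbb 1(|Z|\le T/2)\big].$$
By the Hahn–Banach theorem, this linear functional of $q$ equals $\mathbb E[\psi_1(Z)q(Z)]$ for some $\psi_1$ supported on $[-T/2,T/2]$ with $|\psi_1|\le3\alpha$.

Let $\psi=\psi_0+\psi_1$ and $\Delta=\tanh-\psi$. Then $|\psi|\le1-3\alpha$, $|\Delta|\le1$, and $\Delta$ is orthogonal to all polynomials of degree at most $j$.

Draw $w$ as in Section A.3. If $\mathbb E[Y\mid X]=\psi(\langle w,X\rangle)$, positive coverage forces selective risk at least $3\alpha/2$, so it has probability at most $\delta$. With the link $\tanh$, positive coverage has probability at least $0.8$ for large $d$, because $|w|$ concentrates at $1$. The two laws of the data are thus at total variation distance at least $0.7$.

We now bound this distance. Let $F(a,u)=\mathbb E\Delta(a+\sqrt{1+u}\,Z)$. On $|a|\le1$, $|u|\le1/2$, its derivatives of order at most $j+1$ are bounded by a constant $C_j$. It satisfies $\partial_uF=\frac12\partial_a^2F$. By orthogonality to the Hermite polynomials, $\partial_a^kF(0,0)=0$ for $k\le j$. So $\partial_a^k\partial_u^lF(0,0)=0$ whenever $k+2l\le j$. Taylor's formula, together with $|F|\le1$ outside that rectangle, gives
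$$|F(a,u)|\le C_j\big(|a|+|u|^{1/2}\big)^{j+1}\qquad(a\in\mathbb R,\ u\ge-1).$$

We may assume $n\le d$. Change the link for one label at a time. When changing label $i$, reveal all features and the values $\langle w,x_k\rangle$ at the other labeled points. This can only increase the distance. By (5), applied to those $n-1$ points, the change costs at most $\frac12\mathbb E|F(a,u)|$, where $a=\langle w_\parallel,x_i\rangle$ and $u=|x_{i,\perp}|^2/d-1$.

Here $a$ has the law of $Z\sqrt{\chi^2_{n-1}/d}$ with independent factors, and $1+u$ has the law of $\chi^2_{d-n+1}/d$. Summing over the labels gives
$$0.7\le C_j\,n\big((n+\sqrt d)/d\big)^{(j+1)/2}.$$
For large $d$ this implies $n\ge c_jd^{1-2/(j+3)}$. Finally, $2/(j+3)\le C/\log^2(1/\alpha)$. □

### A.5 Arbitrary feature distributions

*Proof of Theorem 5.* Write $W=W^+$, and let $S$ be the kept sample. Given $X_0$, its examples are independent, with density $(1+yK(x,X_0))/(1+s(X_0)/m)$ with respect to $\mathbb P$. So $(X_0,S)$ has density $W(X_0)/\omega(X_0)$ with respect to the product law $\mathbb Q=\mathbb P_+\otimes\mathbb P^m$. Since $1+s/m\ge1/2$,
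$$\mathbb E_{\mathbb Q}\big[(W(X_0)/\omega(X_0))^2\big]\le(1+4\sigma^2)^m\le e^{4m\sigma^2}.$$

Let $T=\mathbb P_+(R)$. Under $\mathbb Q$ the anchor is independent of $S$, so $\mathbb Q(T\le t\mid S)\le t$ for all $t\ge0$. By Cauchy–Schwarz, $\Pr(T<\varphi)\le(\varphi e^{4m\sigma^2})^{1/2}=\delta$.

By Markov's inequality, $W(X_0)\,\mathbb P_-(R)\le\mathbb E_-W(X)$. Changing the measure to $\mathbb Q$ therefore gives
$$\mathbb E\Big[\frac{\mathbb P_-(R)}T\,\mathbb 1\big(T\ge\varphi,\ \omega(X_0)\ge a\big)\Big]\le\frac1a\,\mathbb E_{\mathbb Q}\Big[\frac{\mathbb E_-W(X)}{\max\{T,\varphi\}}\Big].$$
Under $\mathbb Q$ and given $S$, the mean of $1/\max\{T,\varphi\}$ is at most $\int_0^1dt/\max\{t,\varphi\}=1+\log(1/\varphi)$. Also $\mathbb E_{\mathbb Q}W(x)=\omega(x)$ for each $x$. The right side is thus at most $(1+\log(1/\varphi))\,\mathbb E_-\omega(X)/a$. Markov's inequality and a union bound finish the proof. □

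*Proof of Corollary 1.* We have $|K|\le z/(m\gamma)\le1/2$ and $Ys(X)\ge z$ almost surely. Apply Theorem 5 with $\sigma=z/(m\gamma)$ and $a=(1+z/m)^m$. Then $\mathbb P_+(\omega<a)=0$ and
$$\frac{\mathbb E_-\omega(X)}a\le\Big(\frac{1-z/m}{1+z/m}\Big)^m\le e^{-2z}.$$
Moreover, $1+\log(1/\varphi)\le1+2z+2z/\gamma\le5z/\gamma\le2e^z/\gamma$. The ratio $\mathbb P_-(R)/\mathbb P_+(R)$ is therefore at most $2e^{-z}/(\gamma\delta)=\alpha$. □
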